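# Hidden Variables in Valuation Networks: The Graphs on Which Probabilistic Predictions Must Be Bayesian

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This paper determines when a causal network built from abstract valuations can predict something that no Bayesian network on the same graph predicts. We consider theories that satisfy the six axioms of Cano, Delgado, and Moral and treat observable variables as ordinary finite random variables. Hidden variables are subject only to the axioms. Predictions include the experiments in which chosen values are fed into the arcs leaving observable nodes. We prove that these predictions are Bayesian in every such theory, for all finite frames, if and only if the graph contains no loop of a certain kind, called a crown. The condition can be checked in polynomial time and holds for all polytrees. When it fails, counterexamples exist with any finite number of interchangeable hidden variables at least as large as the graph requires, although not with infinitely many. The same condition settles a question about ordinary Bayesian networks with hidden roots and observable leaves: inflation tests of some bounded treewidth characterize their margins for all finite frames if and only if there is no crown.

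**KEYWORDS:** ***causal network, valuation, hidden variable, loop, totally balanced hypergraph, inflation***

## 1. INTRODUCTION

Cano, Delgado, and Moral [1] showed that Pearl's causal networks [2] can be defined without choosing a theory of uncertainty. They extended the axioms of Shenoy and Shafer [3], attached a conditional valuation to each node of a directed acyclic graph, and recovered Pearl's propagation for polytrees. Loops remained their main difficulty.

Their work leaves open how much generality has been gained. Suppose that some nodes are observed and have ordinary frequencies, while the others are hidden and may be described by any calculus satisfying the axioms. Can the observations reveal that this calculus is not probability?

**NOTATION** For a finite set $I$ of variables, $\mathcal V_I$ is the set of valuations on $I$. Combination is written $\otimes$, and marginalization to $J$ is written $\downarrow J$. On a finite set $T$ of variables, the axioms of [1] are:

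1. Combination is commutative and associative.
2. $(V^{\downarrow J})^{\downarrow I}=V^{\downarrow I}$ when $I\subseteq J$.
3. $(V_1\otimes V_2)^{\downarrow I}=V_1\otimes V_2^{\downarrow I\cap J}$ for $V_1\in\mathcal V_I$, $V_2\in\mathcal V_J$.
4. There is a unique $e_T\in\mathcal V_T$ whose marginals $e_J$ satisfy $e_J\otimes V=V$ for all $V\in\mathcal V_I$, $J\subseteq I$.
5. There is a unique contradiction in $\mathcal V_T$, which is unchanged by every combination.
6. The only valuations on $\emptyset$ are the marginals of $e_T$ and of the contradiction.

A valuation $V\in\mathcal V_{\{v\}\cup J}$ is *conditional given $J$* if $V^{\downarrow J}=e_J$. By [1, Propositions 3 and 4], marginalizing a valuation to its own variables leaves it unchanged, and

$$(V_1\otimes V_2)^{\downarrow L}=V_1^{\downarrow L\cap I}\otimes V_2^{\downarrow L\cap J}\qquad (V_1\in\mathcal V_I,\ V_2\in\mathcal V_J,\ I\cap J\subseteq L\subseteq I\cup J).\tag{1}$$

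**EXAMPLE 1** A probabilistic valuation is a non-negative function on a product of finite frames, taken up to a positive factor. Combination is multiplication and marginalization is summation. Causal networks of these valuations are Bayesian networks.

**EXAMPLE 2** Draw three fair bits $x_1,x_2,x_3$. Then draw bits $y_{12},y_{13},y_{23}$ uniformly subject to

$$y_{12}+y_{13}+y_{23}=x_1x_2x_3\pmod 2 .$$

Let a valuation on a set $I\subseteq\{1,2,3\}$ of hidden variables be a non-negative function of the $x_i$ and $y_{ij}$ with $i,j\in I$, up to a positive factor. Observable variables enter as further arguments. Combine by multiplication and marginalize by conditional expectation. Any two of the $y_{ij}$ are independent fair bits given $x$, and the axioms follow.

Consider the *triangle*, with three hidden roots and one observable child for each pair of roots. Let the child of $i$ and $j$ report $(x_i,x_j,y_{ij})$. In a Bayesian network with this margin, $x_i$ would be a function of root $i$, since two children with no other common parent agree on it. Choose for each root one value giving $x_i=0$ and one giving $x_i=1$, and fix the noise of the children. Adding the eight resulting equations counts every $y$ twice and gives $0=1$.

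So the axioms allow more than probability. Our main result, Proposition 11, identifies all the graphs on which they do. It concerns theories that are probabilistic on observable variables, and compares their predictions when chosen values may be fed into the arcs leaving observable nodes. If all observable nodes are leaves, this is just a comparison of margins. On graphs without a *crown*, which include all polytrees, every such theory is reproduced exactly by a Bayesian network with finite frames. On every other graph some theory is not, and this remains true if we require any fixed number of interchangeable spare hidden variables.

The closest earlier work is that of Henson, Lal, and Pusey [4], who replace hidden variables by the systems of a generalized probabilistic theory. Such systems cannot in general be copied, and they can violate Bell inequalities with a single hidden node. Becsi and Hoban [5] obtain another enlargement by allowing negative weights. Valuations behave differently from both: any number of children may read the same hidden variable, and their answers must have a joint probability. At least three hidden nodes are then needed to leave the Bayesian set.

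For Bayesian networks themselves, the inflation method of Wolfe, Spekkens, and Fritz [6] tests a proposed margin on graphs made of copies of the nodes. Navascués and Wolfe [7] proved that these tests are complete when the number of copies is unlimited, and that one or two copies suffice for certain graphs. Proposition 13 allows any number of copies but bounds the treewidth, which is the restriction imposed by local computation. For graphs with hidden roots and observable leaves, it says exactly when such tests are complete for all finite frames.

Several ideas are borrowed. The form of our characterization follows Vorob'ev's theorem on consistent marginals [8], although the condition is different. Proposition 5 uses de Finetti's construction of limiting frequencies. Tying a value to a hidden source through perfect agreement is due to Fritz [9]. The parity construction of Section 4 is in the tradition of Cai, Fürer, and Immerman [10] and of the nonrepresentable relation algebras in [11].

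In the second section we define theories, predictions, and crowns. In the third we treat graphs without crowns. In the fourth we construct the counterexamples and obtain the main result. The fifth deals with unlimited replication and with inflation tests.

## 2. CAUSAL NETWORKS WITH HIDDEN VARIABLES

We assume a supply of *observable* variables containing infinitely many with each finite non-empty frame. If $X$ and $Y$ have the same frame, $\Delta_{XY}$ is the indicator of $X=Y$.

**DEFINITION 1** *A theory consists of a set of hidden variables and of valuations on all finite sets of hidden and observable variables, such that:*

- *Axioms 1–6 hold within every finite set of variables.*
- *On observable variables alone, the valuations and operations are those of Example 1.*
- *Equal observable variables may be substituted for each other. That is, for $V\in\mathcal V_I$, $X\in I$, and $Y\notin I$, the valuation $V[Y/X]=(V\otimes\Delta_{XY})^{\downarrow (I-\{X\})\cup\{Y\}}$ satisfies $V[Y/X]\otimes\Delta_{XY}=V\otimes\Delta_{XY}$.*

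**DEFINITION 2** *A theory is symmetric if the finite permutations $\pi$ of its hidden variables act on valuations, mapping $\mathcal V_I$ onto $\mathcal V_{\pi I}$ and commuting with both operations, and if $\pi$ fixes every valuation whose variables it fixes.*

Let $G$ be a finite directed acyclic graph whose nodes are divided into a set $O$ of observable variables and a set $H$ of hidden ones. A set of nodes is *ancestral* if it contains the parents of its members.

**DEFINITION 3** *A network on $G$ assigns to each node $v$ a valuation $V_v$ on $v$ and its parents, conditional given the parents. Its law is the probability distribution proportional to $(\bigotimes_v V_v)^{\downarrow O}$.*

By Axiom 3, eliminating a leaf replaces its valuation by a neutral element. Eliminating all the nodes gives $e_\emptyset$, so the function in Definition 3 is not zero. The same observation and (1) give four rules.

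- **(N1)** An ancestral set carries a network whose law is the corresponding marginal.
- **(N2)** Adding an observable leaf with observable parents multiplies the law by its conditional probability.
- **(N3)** Substitution preserves conditional valuations. If an observable variable occurs in only one valuation, apart from a neutral one, then substituting a new variable for it only renames it in the law.
- **(N4)** The law of a disjoint union of networks is the product of their laws.

We next allow the experimenter to choose what each node receives from its observable parents. These are edge interventions in the sense of [12]. Some experiments must be admitted, since a complete graph on $O$ reproduces every passive law.

**DEFINITION 4** *The cut graph $G^*$ is obtained by replacing each arc $u\to v$ with $u\in O$ by an arc $u'\to v$, where $u'$ is a new observable root with the frame of $u$. The new roots are called inputs, and the nodes of $O$ outputs. The cut network gives each input the uniform distribution and substitutes $u'$ for $u$ in $V_v$. Its law $p^*$ is the cut law. It is Bayesian if it is the cut law of a Bayesian network on $G$ with finite hidden frames.*

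In $G^*$ every output is a leaf and every input has one child. If all observable nodes of $G$ are leaves, then $G^*=G$.

**PROPOSITION 1** The law of a network is obtained from its cut law by conditioning on every input being equal to the node it replaces. In particular, if the cut law is Bayesian, then the law is the margin of a Bayesian network on $G$.

*Proof* Eliminating $u'$ from the last equation of Definition 1 shows that $V_v$ is a marginal of $V_v[u'/u]\otimes\Delta_{uu'}$. Do this for each cut arc. By (1), the joint valuation is a marginal of the combination of the cut network with all the $\Delta_{uu'}$. These indicators contain no hidden variable, so eliminating $H$ first gives $p^*\prod\Delta_{uu'}$. Q.E.D. ■

Let $R$ be the set of roots of $G^*$. For a node $a$, let $R(a)$ be the set of roots among its ancestors, counting $a$ itself.

**DEFINITION 5** *A distribution of the observable nodes of $G^*$ is generated by sources if there are independent random variables $\xi_r$, $r\in R$, and measurable functions $f_v$ such that it is the distribution of $(f_v(\xi_{R(v)}))_v$.*

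The following facts are standard; see Evans [13] and Rosset, Gisin, and Wolfe [14].

**PROPOSITION 2** For fixed observable frames, the distributions generated by sources form a compact set, and each can be generated by finite sources. A cut law is Bayesian if and only if it is generated by sources.

*Proof* Let $d$ be the number of joint observable values. The distribution is the mean of its conditional distribution given $\xi_r$. By Carathéodory's theorem, $\xi_r$ can be replaced by a variable with at most $d$ values. Doing this for each $r$ in turn proves the first assertion.

In a Bayesian network, write each node $a$ as a function of its parents and an independent noise. Attaching this noise to a root in $R(a)$ gives sources.

Conversely, take finite sources. Let a hidden root hold its source. Let an observable root $r$ take the value $f_r(\xi_r)$, and let its child, if it has one, draw $\xi_r$ from its conditional distribution given that value. Let hidden nodes pass on all the sources they hold, and let each output $v$ apply $f_v$. This is a Bayesian network on $G^*$ with uniform inputs, and hence the cut network of one on $G$. Q.E.D. ■

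**DEFINITION 6** *For $h\in H$, let $D(h)$ be the set of observable nodes reached from $h$ by a directed path of $G$ whose other nodes are hidden. The node $h$ is exposed if it has an observable parent, or if $D(h)$ is not strictly contained in any $D(h')$, $h'\in H$.*

*A crown consists of exposed nodes $h_1,\dots,h_k$ and observable nodes $v_1,\dots,v_k$, with $k\ge3$, such that, with indexes modulo $k$,*

$$v_j\in D(h_i)\iff i\in\{j,j+1\}.$$

For $r\in R$, we also write $D(r)$ for the set of outputs among its descendants in $G^*$. If $r$ is an input of a hidden node $h$, then $D(r)=D(h)$. Any other observable root has $|D(r)|\le1$.

**EXAMPLE 3** The triangle is a crown. If we add a hidden root above all three children, the original roots cease to be exposed and there is no crown. If we then give each original root a new observable child of its own, the crown returns. In this last graph the sets $D(h)$ form a hypertree in the sense of [3], so being a hypertree does not exclude crowns.

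**PROPOSITION 3** A polytree has no crown, whichever nodes are hidden.

*Proof* Suppose there is a crown, and take the paths from each $h_j$ to $v_{j-1}$ and $v_j$. Let $a_j$ be the last common node of the two paths leaving $h_j$. Let $b_j$ be the first common node of the two paths reaching $v_j$.

On the path from $h_j$ to $v_j$, the node $a_j$ strictly precedes $b_j$. Otherwise $h_{j+1}$ would reach $v_{j-1}$ through $b_j$ and $a_j$. Likewise $a_j$ strictly precedes $b_{j-1}$. The segments joining $a_1,b_1,a_2,\dots,b_k,a_1$ therefore form a closed walk that never immediately retraces an edge. A forest has no such walk. Q.E.D. ■

## 3. GRAPHS WITHOUT CROWNS

Hidden valuations need not be functions, so we study them through the observable children that could be attached to them. The next definition collects the properties that we use.

**DEFINITION 7** *A testing scheme on $R$ is a countable set of tests, each with a finite set of answers and a scope contained in $R$. Each finite list $\mathbf t$ of tests, repetitions allowed, has a joint distribution $q(\mathbf t)$ of answers, and:*

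- **(T1)** *Permuting the list permutes the answers, and deleting a test gives the marginal.*
- **(T2)** *If $t$ has empty scope, then $q(t,t)=q(t)\times q(t)$.*
- **(T3)** *Let the scopes in $\mathbf t$ lie in $J$, and let $L\subseteq J$. There is a test $s$ with scope $L$, whose answers are the lists of answers to $\mathbf t$, such that $q(\mathbf u,\mathbf t)=q(\mathbf u,s)$ for every list $\mathbf u$ whose scopes avoid $J-L$.*

**PROPOSITION 4** For every network on $G$, in any theory, there is a testing scheme on $R$ containing tests $t_v$ of scope $R(v)$, one for each observable node of $G^*$, such that $q((t_v)_v)=p^*$.

*Proof* Let $A$ consist of the roots and hidden nodes of $G^*$, and put

$$A(I)=\{a\in A:R(a)\subseteq I\}.$$

These sets are ancestral, $A(\emptyset)=\emptyset$, and $A(I)\cap A(J)=A(I\cap J)$.

A test of scope $I$ will be a conditional valuation of an observable variable outside $A$, its answer, given $A(I)$. For a list of tests, substitute distinct new variables for their answers and attach the resulting leaves to the network on $A$. Let $q$ be the law of these leaves. By (N3), applied to one leaf at a time, it does not depend on the new variables chosen. Rules (N1) and (N4) give (T1) and (T2).

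For (T3), combine the following valuations:

- $e_{A(L)}$ and the valuations of the nodes in $A(J)-A(L)$;
- copies of the tests in $\mathbf t$;
- the indicator that a new variable $Y$ is the list of their answers.

Let $s$ be the marginal of this combination on $A(L)\cup\{Y\}$. Eliminating all the variables outside $A(L)$, from the leaves upward, gives $e_{A(L)}$. Thus $s$ is a test of scope $L$.

Given $\mathbf u$, let $I$ be the union of $L$ and its scopes, so that $I\cap J=L$. By (N1) and (N2), we can calculate $q(\mathbf u,\mathbf t)$ on $A(I)\cup A(J)$, reading the answers to $\mathbf t$ from $Y$. The factors are those of $A(I)$ and $\mathbf u$, together with those used to define $s$. The two groups share only the variables $A(L)$. By (1), the second group may be replaced by $s$. By (N1) and (N3), the result is $q(\mathbf u,s)$.

If $v$ is an observable root, let $t_v$ copy its value. Otherwise let $t_v$ be the valuation of $v$ in the cut network. In both cases combine with $e_{A(R(v))}$. Then $q((t_v)_v)=p^*$. Closing this finite set of tests under the construction of $s$, always with new variables, gives a countable set. Q.E.D. ■

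**PROPOSITION 5** For every testing scheme there are random probability vectors $\hat t$, one for each test, such that

$$q(t_1,\dots,t_m)(a_1,\dots,a_m)=\mathbb E\prod_i\hat t_i(a_i).\tag{2}$$

Let $Z_I$ be the sequence of all $\hat t$ with scope contained in $I$. Then $Z_\emptyset$ is almost surely constant, and

$$Z_I\text{ and }Z_J\text{ are independent given }Z_{I\cap J}.\tag{3}$$

*Proof* By (T1) and Kolmogorov's extension theorem, infinitely many repetitions of every test have a joint distribution. Let $F_m$ be the frequency of answer $a$ in the first $m$ repetitions of $t$. Then

$$\mathbb E(F_m-F_l)^2=\bigl(q(t)(a)-q(t,t)(a,a)\bigr)\,\bigl|1/m-1/l\bigr|.$$

So $F_m$ has a limit $\hat t(a)$ in $L^2$. In a product of frequencies, the proportion of terms that use some repetition twice tends to zero. This gives (2). By (T2), $\hat t(a)$ has variance zero when the scope is empty.

Now take a list $\mathbf t$ with scopes in $J$, and apply (T3) with $L=I\cap J$. By (2), the variables $\prod_i\hat t_i(a_i)$ and $\hat s(a_1,\dots,a_m)$ have the same integral against every monomial in the coordinates of $Z_I$. These coordinates are bounded, so their polynomials are dense in $L^2(Z_I)$. Hence

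$$\mathbb E\Bigl[\prod_i\hat t_i(a_i)\Bigm| Z_I\Bigr]=\hat s(a_1,\dots,a_m),$$

which is a function of $Z_{I\cap J}$. By density in $L^2(Z_J)$, the conditional expectation given $Z_I$ of every bounded function of $Z_J$ is a function of $Z_{I\cap J}$. This is (3). Q.E.D. ■

This does not yet give sources, because $Z_I$ may contain more information than all the $Z_{\{r\}}$, $r\in I$, together. The bits $y_{ij}$ of Example 2 are an instance.

A *cycle* in a family $\mathcal E$ of subsets of $R$ consists of distinct elements $r_1,\dots,r_k$, $k\ge3$, and members $E_j$ with $E_j\cap\{r_1,\dots,r_k\}=\{r_j,r_{j+1}\}$, indexes being taken modulo $k$. A family without cycles is called *totally balanced*. We use the theorem of Brouwer and Kolen [15]: a totally balanced family on a non-empty finite set has a *nest point*, that is, an element such that the members containing it form a chain under inclusion.

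**PROPOSITION 6** Let $(Z_I)_{I\subseteq R}$ be random sequences of reals such that $Z_I$ is a function of $Z_J$ for $I\subseteq J$, $Z_\emptyset$ is constant, and (3) holds. If $\mathcal E$ is totally balanced, there are independent variables $\xi_r$ and measurable functions $g_E$ such that $(g_E(\xi_E))_{E\in\mathcal E}$ has the distribution of $(Z_E)_{E\in\mathcal E}$.

*Proof* We use induction on $|R|$, the empty case being immediate. Let $r$ be a nest point, and let $E_1\subset\dots\subset E_m$ be the members containing it. Deleting $r$ from every member creates no cycle. So $Z'=(Z_{E-\{r\}})_{E\in\mathcal E}$ can be generated as required from the sources in $R-\{r\}$.

By (3) for $E_j$ and $R-\{r\}$, the variable $Z_{E_j}$ is independent of $Z'$ given $Z_{E_j-\{r\}}$. The variables $Z_{E_1},\dots,Z_{E_{j-1}}$ are functions of $Z_{E_j}$. By weak union, $Z_{E_j}$ is therefore independent of $Z'$ given

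$$W_j=(Z_{E_j-\{r\}},Z_{E_1},\dots,Z_{E_{j-1}}).$$

Every probability kernel into a standard Borel space can be realized as a function of its argument and an independent uniform variable [16, Lemma 3.22]. We can thus generate $Z_{E_1},\dots,Z_{E_m}$ successively, obtaining $Z_{E_j}$ from $W_j$ and a new uniform variable. Let $\xi_r$ be the list of these $m$ uniform variables. Since the $E_j$ are nested, induction on $j$ shows that only the sources in $E_j$ are used for $Z_{E_j}$. Q.E.D. ■

**PROPOSITION 7** Let $G$ have no crown. If a testing scheme on $R$ contains a test $t_v$ of scope $R(v)$ for each observable node $v$ of $G^*$, then $q((t_v)_v)$ is generated by sources.

*Proof* Let $R_0$ consist of the observable roots and the exposed hidden roots. We define $\rho:R\to R_0$, equal to the identity on $R_0$. For any other root $h$, choose $h'\in H$ with $D(h')$ maximal and containing $D(h)$, and choose $\rho(h)\in R(h')$. This root is either an input or a hidden root whose set $D$ is maximal, so it belongs to $R_0$. In every case $D(r)\subseteq D(\rho(r))$. It follows that

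$$\rho(R(v))\subseteq E_v:=R(v)\cap R_0$$

for every observable node $v$.

The sets $E_v$ form a totally balanced family. Indeed, a node $v$ occurring in a cycle has at least two roots, so it is an output. A root occurring in the cycle reaches at least two outputs, so it is an exposed hidden root or an input of an exposed node. Replacing each such input by its child would give a crown.

Take the variables of Proposition 5. Inverse images preserve intersections, so the variables $Z_{\rho^{-1}(I)}$, $I\subseteq R_0$, satisfy the hypotheses of Proposition 6. Moreover, $\hat t_v$ is a function of $Z_{\rho^{-1}(E_v)}$. Hence the $\hat t_v$ can be jointly generated, each from the sources in $E_v$.

Finally, draw the value of each $v$ from $\hat t_v$, using an independent uniform variable attached to a source in $R(v)$. By (2), the resulting distribution is $q((t_v)_v)$. Q.E.D. ■

## 4. GRAPHS WITH CROWNS

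The contradiction in Example 2 uses only two values of each root, so a few spare hidden variables would exclude that theory. We now construct a contradiction that uses $N$ labels and cannot be seen with fewer than $N$ points.

Fix $N\ge4$ and call $1,\dots,N$ *labels*. Throughout, $B$ denotes a set of two labels and $K$ a set of three. Sums of bits are taken modulo 2. For $a,b\in B$, put $\varepsilon(a,b;B)=1$ if $B=\{1,2\}$ and $a\ne b$, and $\varepsilon(a,b;B)=0$ otherwise.

**DEFINITION 8** *A configuration on a finite set $I$ of points assigns a label $x_i$ to each point, and a bit $y_{ij}(K)=y_{ji}(K)$ to each pair of distinct points and each $K\supseteq\{x_i,x_j\}$, such that*

$$y_{ij}(K)+y_{jl}(K)+y_{li}(K)=0\qquad(i,j,l\text{ distinct},\ x_i,x_j,x_l\in K),\tag{4}$$

$$\sum_{K\supset B}y_{ij}(K)=\varepsilon(x_i,x_j;B)\qquad(x_i,x_j\in B).\tag{5}$$

*For $|I|<N$, the distribution $\mu_I$ chooses the labels independently and uniformly, and then the bits uniformly among the solutions.*

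**PROPOSITION 8** For $|P|<N$, solutions exist for every choice of labels on $P$. The restriction of $\mu_P$ to $I\subseteq P$ is $\mu_I$. If $\alpha$ and $\beta$ are configurations on $I,J\subseteq P$ with the same restriction $\gamma$ to $I\cap J$, then

$$\mu_P(\alpha\text{ and }\beta)=\frac{\mu_I(\alpha)\,\mu_J(\beta)}{\mu_{I\cap J}(\gamma)}.\tag{6}$$

In particular, $\alpha$ and $\beta$ have a common extension.

*Proof* Fix the labels on $P$, and let $z$ be an unused label. Choose the bits with $z\notin K$ arbitrarily subject to (4). For $z\notin B$, equation (5) forces

$$y_{ij}(B\cup\{z\})=\varepsilon(x_i,x_j;B)+\sum_{K\supset B,\ z\notin K}y_{ij}(K).\tag{7}$$

This defines all the remaining bits. They satisfy (4), because each term on the right does. For the first term, note that among three points with labels in $B$, an even number of pairs have different labels.

It remains to check (5) when $B=\{a,z\}$. Then $x_i=x_j=a$, and every $\varepsilon$ involved is zero. By (7), the left side is the sum of $y_{ij}(\{a,b,c\})$ over the ordered pairs of distinct labels $b,c\notin\{a,z\}$. Each term occurs twice, so the sum vanishes.

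For a fixed $K$, the solutions of (4) are exactly the families

$$y_{ij}(K)=c_i(K)+c_j(K),\tag{8}$$

with one bit $c_i(K)$ for each point whose label lies in $K$. Thus a uniform solution is obtained by drawing independent fair bits $c_i(K)$ for $z\notin K$ and applying (8) and (7). The same description, with the same $z$, applies to every subset of $P$. This proves the assertion about restrictions.

For (6), keep the labels fixed and consider one $K$ not containing $z$. Let $I_K$ and $J_K$ be the points of $I$ and $J$ with labels in $K$. If these sets are disjoint, the bits $y(K)$ within $I$ and within $J$ are independent. Otherwise choose $i_0\in I_K\cap J_K$. The differences $c_i(K)+c_{i_0}(K)$, $i\ne i_0$, are independent fair bits. The bits $y(K)$ within $I$, $J$, and $I\cap J$ carry the same information as the differences indexed by those sets. In both cases the first two families are independent given the third.

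Different sets $K$ are independent, and (7) involves one pair of points at a time. Hence (6) holds conditionally on the labels. It also holds for the labels themselves, and multiplying the two equations completes the proof. Q.E.D. ■

Write $i\approx j$ if $x_i=x_j$ and all the bits $y_{ij}(K)$ vanish. By (4), this implies $y_{il}=y_{jl}$ for every other point $l$, so $j$ is a duplicate of $i$. By (7) and (8), the probability of $i\approx j$ given $x_i$ is the constant

$$\kappa=N^{-1}2^{-\binom{N-2}{2}}.$$

By (6), it is also $\kappa$ given the configuration on all the points other than $j$. Consequently, multiplying a function by the indicator of $i\approx j$ and averaging over $j$ replaces $j$ by a duplicate of $i$, up to the factor $\kappa$. This will allow hidden nodes to pass points on to their children.

Fix a crown $h_1,\dots,h_k,v_1,\dots,v_k$. For $v\in O$, put $J(v)=\{j:v\in D(h_j)\}$, so that $J(v_j)=\{j,j+1\}$.

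**PROPOSITION 9** A distribution of the observable nodes of $G^*$ is not generated by sources if it has the following properties.

a. The value of each output $v$ includes a configuration on $J(v)$, called its record. With probability one, all records are restrictions of a single configuration on $\{1,\dots,k\}$.

b. Each label $x_j$ takes all $N$ values with positive probability.

c. If $h_j$ has an observable parent in $G$, then $x_j$ is a function of one of the inputs of $h_j$.

*Proof* Suppose there are sources. We may take them finite, with every value of positive probability. Then (a) and (c) hold for every combination of their values. Let $Q_j$ be the set of roots on whose sources $x_j$ depends.

We claim that $D(r)=D(h_j)$ for $r\in Q_j$. If $h_j$ has an observable parent, this follows from (c). Otherwise $D(h_j)$ is maximal. Every $v\in D(h_j)$ reports $x_j$, so $r\in R(v)$ for all these nodes, and $D(r)\supseteq D(h_j)$. As $|D(r)|\ge2$, this set is $D(h)$ for some hidden node $h$. Maximality gives equality.

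Thus the $Q_j$ are disjoint, and the record of $v_j$ does not depend on $Q_i$ unless $i\in\{j,j+1\}$. Fix the sources outside the $Q_j$. For each $j$ and each label $a$, use (b) to fix values of the sources in $Q_j$ giving $x_j=a$. The record of $v_j$ now contains bits $f_j(x_j,x_{j+1};K)$ depending only on the displayed arguments. By (a) and (8),

$$\sum_{j=1}^k f_j(x_j,x_{j+1};K)=0\qquad\text{for all }x_1,\dots,x_k\in K.\tag{9}$$

For every triple $a\in B\subset K$, apply (9) with

$$x_1=a,\qquad x_2=\min B,\qquad x_3=\dots=x_k=\min K,$$

and add all these equations. The terms with $2\le j\le k-1$ do not depend on $a$, which has two possible values for each $(B,K)$. The term with $j=k$ does not depend on $B$, which has two possible values for each $(a,K)$. All these terms cancel. By (5), what remains is

$$0=\sum_B\sum_{a\in B}\sum_{K\supset B}f_1(a,\min B;K)=\sum_B\sum_{a\in B}\varepsilon(a,\min B;B)=1,$$

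a contradiction. Q.E.D. ■

**PROPOSITION 10** If $G$ has a crown, then for every $n\ge|H|$ there is a symmetric theory with $n$ hidden variables in which, for suitable finite observable frames, some network on $G$ has a cut law that is not Bayesian.

*Proof* Take $N=kn+1$, and let each hidden variable $h$ consist of $k$ points $(h,1),\dots,(h,k)$. A valuation is a non-negative function, up to a positive factor, of the configuration on the points of its hidden variables and of the values of its observable variables. Combination is multiplication. Marginalization is conditional expectation under $\mu$, with the observable variables uniform and independent of everything else.

Axiom 1 is immediate, Axiom 2 is the tower property, and Axiom 3 follows from (6). The constants and the zero function give Axioms 4 and 5. There is one configuration on the empty set, which gives Axiom 6. Observable variables are ordinary arguments, so the rest of Definition 1 holds. Permuting points preserves $\mu$, so the theory is symmetric.

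We now define the network. The value of $v\in O$ is a pair consisting of a configuration on $J(v)$ and a label. Say that $j$ *reaches* a node $a\ne h_j$ if there is a directed path from $h_j$ to $a$ whose nodes before $a$ are hidden. In that case let $\pi_j(a)$ be the predecessor of $a$ on one such path.

- For $h\in H$, let $V_h$ be the product of the indicators of $(h,j)\approx(\pi_j(h),j)$, over the $j$ that reach $h$. If $h=h_j$ has observable parents, choose one of them and include the indicator that the label of $(h_j,j)$ equals the second component of that parent.
- For $v\in O$, let $V_v$ be the indicator that the first component of $v$ is the configuration on the points $(\pi_j(v),j)$, $j\in J(v)$.

Each function is regarded as a valuation on the node and all its parents. Each point of $h$ occurs in at most one factor of $V_h$, and averaging over it turns that factor into $\kappa$ or $1/N$. So $V_h$ is conditional. Summing $V_v$ over the values of $v$ gives $N$, so it is conditional too.

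To calculate the cut law, eliminate the copied points in reverse topological order. Each is replaced by a duplicate of the point it copies. In the end, all records are restrictions of the configuration on $(h_1,1),\dots,(h_k,k)$. Its labels are uniform, and they are read from an input whenever $h_j$ has one. Propositions 9 and 2 show that the cut law is not Bayesian. Q.E.D. ■

**PROPOSITION 11 (Main result)** For a finite directed acyclic graph $G$ with any set $H$ of hidden nodes, the following are equivalent.

1. $G$ has no crown.
2. In every theory, and for all finite observable frames, every network on $G$ has a Bayesian cut law.
3. For some $n\ge|H|$, the same is true in every symmetric theory with $n$ hidden variables.

The first condition can be checked in polynomial time.

*Proof* Propositions 4, 7, and 2 show that (1) implies (2). Clearly (2) implies (3), and Proposition 10 shows that (3) implies (1).

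A crown is a cycle in the family of sets $\{h\text{ exposed}:v\in D(h)\}$, $v\in O$. A nest point belongs to no cycle. By [15], there is therefore no crown if and only if repeatedly deleting nest points removes all the exposed nodes. Q.E.D. ■

**EXAMPLE 4** All theories are Bayesian on polytrees and on graphs with at most two hidden nodes. In particular, they all obey the Bell and instrumental inequalities. If each hidden node is a root with exactly two children, both observable, we may regard it as an edge joining them. Then all theories have Bayesian cut laws if and only if these edges form a forest, repeated edges being identified.

## 5. REPLICATION AND TESTS OF BOUNDED WIDTH

No finite number of interchangeable hidden variables removes the effect of a crown. An infinite number does. The proof is the argument of Navascués and Wolfe [7], expressed with valuations.

**PROPOSITION 12** In a symmetric theory with infinitely many hidden variables, every network has a Bayesian cut law.

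*Proof* Fix an integer $M$. For each node $a$ of $G^*$ and each $\iota\in\{1,\dots,M\}^{R(a)}$, take a new variable $a^\iota$. Its parents are the copies of the parents of $a$ with the corresponding indexes. Give it the valuation of $a$, with hidden variables renamed by symmetry and observable ones by substitution.

Each $\iota\in\{1,\dots,M\}^R$ selects an ancestral copy of $G^*$, whose law is $p^*$ by symmetry and (N3). If two vectors differ in every coordinate, their copies are disjoint, and hence independent by (N1) and (N4). The empirical distribution of the $M^{|R|}$ copies therefore has mean $p^*$, and each of its entries has variance at most $|R|/M$.

Every realization of this empirical distribution is generated by sources, namely independent uniform indexes. Letting $M\to\infty$ and applying Proposition 2 gives the result. Q.E.D. ■

We end with a statement that involves only probability. Assume that the hidden nodes of $G$ are its roots and that its observable nodes are leaves. Then $G^*=G$ and $R=H$.

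**DEFINITION 9** *An inflation of $G$ is a finite graph $F$ made of copies of its nodes, in which the parents of a copy of $v$ are one copy of each parent of $v$. An embedding of inflations is an injection preserving arcs and the names of the copied nodes.*

*A join tree for $F$ is a tree of sets of hidden nodes, called bags. The bags containing any given hidden node form a non-empty subtree, and the parents of each observable node lie in one bag. The width of $F$ is the least possible size of the largest bag.*

**DEFINITION 10** *For $w\ge|H|$, a distribution $p$ on $O$ passes the test of width $w$ if every inflation $F$ of width at most $w$ can be given a distribution $p_F$ of its observable nodes, such that:*

- *$p_G=p$;*
- *for every embedding of $F'$ in $F$, $p_{F'}$ is the corresponding marginal of $p_F$;*
- *a disjoint union receives the product distribution.*

The margin of a Bayesian network passes every test, since its conditional probabilities can be copied. The test of width $w$ includes all inflations with at most $w$ hidden nodes, as well as infinitely many larger ones.

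**PROPOSITION 13** Let the hidden nodes of $G$ be its roots, and let its observable nodes be leaves.

a. If $G$ has no crown, every distribution passing the test of width $|H|$ is the margin of a Bayesian network on $G$.

b. If $G$ has a crown, then for every $w\ge|H|$ there is a distribution, on finite frames depending on $w$, that passes the test of width $w$ and is not such a margin.

*Proof* (a) We build a testing scheme. A test of scope $I$ is an inflation with one marked copy of each node of $I$. We require it to have a join tree with bags of size at most $|H|$, one of which contains all the marked nodes. Its answer is the list of values of its observable nodes.

Given a list of tests, take disjoint copies of them and identify their marked nodes with the corresponding nodes of one copy of $H$. Adding that copy as a bag shows that the resulting inflation $F$ has width at most $|H|$. Put $q=p_F$. Definition 10 gives (T1) and (T2).

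For (T3), obtain $s$ by joining the tests in $\mathbf t$ along a copy of $J$ and marking only $L$. The inflation for $(\mathbf u,\mathbf t)$ embeds in the one for $(\mathbf u,s)$, and the embedding covers all its observable nodes. So their distributions agree.

Let $t_v$ consist of $v$ and its parents, all marked, and close these tests under the construction of $s$. The list of the $t_v$ gives $G$. Propositions 7 and 2 now apply.

(b) Take $N=2w+1$. Let $p$ be the distribution in which each $v$ reports the restriction to $J(v)$ of one configuration drawn from $\mu_{\{1,\dots,k\}}$. By Propositions 9 and 2, it is not a Bayesian margin.

In an inflation, regard the copies of $h_1,\dots,h_k$ as points and omit the other hidden nodes from the bags. Call two points *linked* if they have a common child. Fix the labels of all points. A *filling* of a join tree is a family of configurations on its bags, with these labels, that agree on intersections.

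*Claim.* Let $F'$ be embedded in $F$, and let $\mathcal T'$ and $\mathcal T$ be join trees for them with bags of size at most $w$. For every filling of $\mathcal T'$, some filling of $\mathcal T$ has the same bits on the pairs linked in $F'$.

First, a point $i$ of a filled tree can be inserted in all its bags, provided their sizes remain at most $2w$. Proceed outward from the bags containing $i$. If a bag $Y$ without $i$ is adjacent to a bag $Y'$ with $i$, Proposition 8 gives a common extension of the configurations on $Y$ and on $(Y\cap Y')\cup\{i\}$. No other neighbor of $Y$ contains $i$, so we still have a filling.

To prove the claim, add one-point bags to $\mathcal T'$ so that it covers all the points of $F$. Root $\mathcal T$ at a bag $X$, and insert all the points of $X$ in $\mathcal T'$. All bags now induce the same configuration on $X$, which we assign to $X$.

For each child $X_1$ of $X$, restrict the filled tree to the points occurring in the subtree rooted at $X_1$, and repeat the procedure with $X_1$. The surviving points of $X$ belong to $X_1$. Hence each bag is always contained in the union of an original bag and the current bag of $\mathcal T$, and has size at most $2w$. No assigned bit is ever changed. The configurations assigned to adjacent bags of $\mathcal T$ therefore agree, and the bits on pairs linked in $F'$ are preserved. This proves the claim.

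Let $L(F)$ be the set of assignments to linked pairs that arise from fillings of a join tree with bags of size at most $w$. It is an affine space over the field of two elements. Taking $F'=F$ in the claim shows that it does not depend on the tree. Taking $F'$ without observable nodes shows that it is not empty. For general $F'$, restriction maps $L(F)$ into $L(F')$, and the claim shows that this map is onto.

Define $p_F$ by choosing independent uniform labels, choosing a uniform element of $L(F)$, and letting each observable node report the configuration on the points among its parents. A surjective affine map preserves uniform distributions, which gives the condition on embeddings. For a disjoint union, $L$ is the product of the two spaces. Finally, a tree with a single bag shows that $p_G=p$. Q.E.D. ■

## 6. CONCLUSIONS

For theories that treat observable variables probabilistically, crowns mark the exact limit of the agreement between valuation networks and Bayesian networks. Without a crown, and in particular on the polytrees studied in [1], a different calculus for the hidden nodes cannot change the set of possible cut laws. With a crown it can, and no fixed number of interchangeable hidden variables prevents this. The same limit governs inflation tests of bounded width for graphs with hidden roots and observable leaves.

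Three questions remain. First, our counterexamples concern the cut law. When observable nodes have children, the passive law may be Bayesian although the cut law is not, and we have not classified the graphs where this always happens. Second, the frames in Propositions 10 and 13 grow with $n$ and $w$, so the corresponding problems for fixed frames are not settled. Third, theories that give imprecise statements about the observable variables themselves, such as the full calculus of belief functions, fall outside Definition 1 and would need a different comparison.
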